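# The Cost of Sharp Distributional Bounds in Triangular Systems under Stochastic Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim (2014) bounds the joint distribution of potential outcomes and the distribution of treatment effects (DTE) by splitting the population in two at one value of the instrument. I determine how much finer splits can improve these bounds, and how fast any method can learn the improvement. I assume that outcomes are stochastically monotone in the selection unobservable and are bounded, with bounded conditional densities. The propensity score is known and ranges over $[0,1]$.

Kim's upper bound on the joint distribution then exceeds the sharp one by at most $1/9$, and this gap is attained. With $k$ optimally chosen groups, the worst-case gap has order $k^{-1}$ for this bound and $k^{-1/2}$ for the DTE bounds. With $n$ independently drawn instrument values, the best minimax errors for the sharp bounds are $n^{-1/5}$ and $n^{-1/7}$, up to logarithms. Clustering the instrument around random levels improves the exponents to $1/4$ and $1/5$, and no sequential design improves them further. The statistical lower bounds persist under conditional positive quadrant dependence and monotone treatment response. If the score ranges over an interval that stops short of one, the sharp lower bound on the DTE has no uniformly consistent estimator.

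**Keywords:** Partial Identification, Triangular Systems, Stochastic Monotonicity, Minimax Lower Bounds, Instrument Design

**JEL Classifications:** C14, C21, C26, C90.

## 1 Introduction

This paper asks how far one can tighten distributional bounds in the triangular system

$$Y=m(D,\varepsilon_D),\qquad D=\mathbf 1[p(Z)\ge U].$$

The treatment $D$ is binary, $Z$ is an instrument, and $U$ is the selection unobservable. The potential outcomes are $Y_d=m(d,\varepsilon_d)$. The parameters are their joint distribution function and the DTE $F_\Delta(\delta)=P(\Delta\le\delta)$, where $\Delta=Y_1-Y_0$.

Kim (2014) applies the Fréchet–Hoeffding and Makarov inequalities within the groups $\{U\le p(z)\}$ and $\{U>p(z)\}$, and then optimizes over $z$. A rich instrument identifies the outcome distributions in many more groups, and using them all gives tighter bounds. But $U$ is never observed, so narrow groups are hard to learn about. One therefore wants to know how much two groups lose, and how much of the loss a sample can recover.

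Sharp population bounds under full support are due to Fan and Wu (2010) and Fan, Guerre and Zhu (2017). They integrate the classical bounds conditional on $U$, and I take them as the target. Carneiro and Lee (2009) estimate the conditional outcome distributions by local instrumental variables. Estimation of distributional bounds has been studied in experiments (Fan and Park, 2010), for compliers with a binary instrument (Ober-Reynolds, 2023), and with observed conditioning variables (Ji, Lei and Spector, 2023). Tan, Blanchet and Syrgkanis (2026) give convergence rates for bounds on policy-relevant mean effects with a continuous instrument. Instrument design has also been studied for mean effects (Chandak et al., 2023; *Designing Encouragement Experiments under Partial Identification*, 2026). I know of no minimax rates for distributional bounds that condition on the latent $U$.

My main contribution is to determine the following worst-case orders. They hold under Kim's stochastic monotonicity restriction, bounded outcomes with bounded conditional densities, and a known propensity score ranging over $[0,1]$. The last two rows are exact up to logarithms.

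| Information | Upper bound on the joint distribution | Bounds on the DTE |
|---|---|---|
| $k$ groups, population data | $k^{-1}$ | $k^{-1/2}$ |
| $n$ observations, independent instrument values | $n^{-1/5}$ | $n^{-1/7}$ |
| $n$ observations, any design | $n^{-1/4}$ | $n^{-1/5}$ |

Two conclusions stand out. First, stochastic monotonicity does not narrow the identified set under full support, yet it makes the sharp bounds uniformly estimable. Second, randomizing where the instrument values cluster beats every fixed list of values by a power of $n$. Reacting to earlier outcomes then gains at most a logarithm.

The proofs use several established tools. Moment-matching priors come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Bandwidths are chosen by intersecting confidence intervals, as in Goldenshluger and Nemirovski (1997). The randomized design uses multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Gains from randomization are familiar in numerical integration; see Novak (1992) for monotone integrands. The new ingredients are a family of triangular systems that is hard in all three rows, and an estimator that uses a separate bandwidth in $U$ at each outcome scale.

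Section 2 sets up the problem and Section 3 gives the results. Section 4 discusses confidence bounds and the assumptions, Section 5 gives an example, and Section 6 concludes. Proofs are in the Appendix.

## 2 Basic Model and Assumptions

### 2.1 Model

Let $U\sim Unif(0,1)$, and let $Z$ be independent of $(Y_0,Y_1,U)$. A *structure* $S$ is a joint law of $(Y_0,Y_1,U)$. Every structure below has absolutely continuous outcome marginals, so it meets Kim's conditions on the outcome equation with $m(d,e)=e$.

I take the propensity score as known and relabel the instrument so that $p(z)=z$. Until Section 4.2, every value in $[0,1]$ is available. Write $F_d(\cdot|u)$ and $\mu_d(\cdot|u)$ for the distribution function and the law of $Y_d$ given $U=u$. Then

$$P(Y\in A,D=1|z)=\int_0^z\mu_1(A|u)\,du,\qquad P(Y\in A,D=0|z)=\int_z^1\mu_0(A|u)\,du.\tag{1}$$

A sample consists of $(Y_i,D_i,Z_i)$ for $n$ units drawn independently from $S$. A *design* chooses $Z_i$ using earlier observations and external randomization. It is *independent* if $Z_1,\dots,Z_n$ are drawn in advance and are mutually independent. Independent designs include all i.i.d. instruments and all deterministic lists of values.

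### 2.2 Objects of Interest and Assumptions

Let $\mathcal S$ be the class of structures that satisfy the following two conditions.

**NSM (Negative Stochastic Monotonicity).** $F_d(y|u)$ is nondecreasing in $u$ for all $y$ and $d$.

**BD (Bounded Density).** Each $\mu_d(\cdot|u)$ is supported in $[0,2]$ and has density at most $M$, for a known $M\ge2$.

Besides NSM, Kim considers two restrictions that I impose only where stated.

**CPQD (Conditional Positive Quadrant Dependence).** $P(Y_0\le y,Y_1\le y'|u)\ge F_0(y|u)F_1(y'|u)$ for all $y,y',u$.

**MTR (Monotone Treatment Response).** $P(Y_1\ge Y_0)=1$.

Fix $\delta\in(0,1]$ and $(y_0,y_1)=(\frac12,\frac12+\delta)$. The parameters are $F_\Delta(\delta)$ and $P(Y_0\le y_0,Y_1\le y_1)$. Positive constants $c$ and $C$ depend only on $\delta$ and $M$ unless stated otherwise.

### 2.3 Classical Bounds

The Fréchet–Hoeffding upper bound and the two Makarov (1981) bounds are

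$$\begin{aligned}
\varphi^J(F_0,F_1)&=\min\{F_0(y_0),F_1(y_1)\},\\
\varphi^L(F_0,F_1)&=\sup_y\{F_1(y+\delta)-F_0(y)\},\\
\varphi^U(F_0,F_1)&=1-\sup_y\{F_0(y)-F_1(y+\delta)\}.
\end{aligned}$$

For arbitrary bounded functions, each satisfies

$$|\varphi(F_0,F_1)-\varphi(G_0,G_1)|\le\|F_0-G_0\|_\infty+\|F_1-G_1\|_\infty.\tag{2}$$

Equation (1) identifies the marginals given $U$. The data, NSM and BD leave their coupling unrestricted. The sharp upper bound on the joint distribution and the sharp lower and upper bounds on the DTE are therefore

$$\theta(S)=\int_0^1\varphi\big(F_0(\cdot|u),F_1(\cdot|u)\big)\,du\tag{3}$$

for $\varphi=\varphi^J,\varphi^L,\varphi^U$ (Fan and Wu, 2010; Fan, Guerre and Zhu, 2017). Denote them by $\theta^J,\theta^L,\theta^U$. Here a sharp bound is an infimum or supremum over observationally equivalent structures.

A partition of $(0,1)$ into intervals $B$ gives the valid bound

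$$\sum_B|B|\,\varphi\big(F_0(\cdot|U\in B),F_1(\cdot|U\in B)\big).\tag{4}$$

This bound is sharp for an instrument whose values are the endpoints of the intervals. Indeed, averaging the conditional marginals within intervals preserves NSM, BD and the data from that instrument.

Let $\theta_k(S)$ be the tightest value of (4) over partitions into at most $k$ intervals. Under full support, the bounds in Kim (2014, Theorem 1) are $\theta_2$. NSM enters Kim's formulas only through counterfactual probabilities, which are point identified here.

**Remark 1.** The Fréchet–Hoeffding lower bound needs no improvement. Under NSM, $F_0(y_0|u)+F_1(y_1|u)-1$ is monotone in $u$, so one cut at its sign change gives the sharp value.

## 3 Limits to Improvement

Throughout, set

$$(a,b)=(5,4)\ \text{ for }\theta^J,\qquad (a,b)=(7,5)\ \text{ for }\theta^L\text{ and }\theta^U.$$

### 3.1 A Family of Examples

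In the following structures, both conditional distribution functions rise by the same sequence of small tents as $u$ increases. While a tent is being added, one function runs ahead of the other and then falls behind. The lead and the lag cancel in (1) but not in (3).

Take even integers $2\le g\le r$. Divide $W=[\frac12-\frac\delta4,\frac12+\frac\delta4]$ into $g$ equal pieces. For $1\le i<g$, let $\tau_i$ be the piecewise linear tent with height $\kappa_i=\min(i,g-i)/g$ at the $i$th interior grid point, vanishing outside the two adjacent pieces. The $\kappa_i$ average at least $1/4$, and at least half of them are at least $1/4$.

Divide the range of $U$ into $K=r(g-1)$ equal *slots*. Let $i(1),\dots,i(K)$ run cyclically through $1,\dots,g-1$. Put $\psi(s)=\sin(2\pi s)/(2\pi)$. For $|x|\le1$, let $\rho_x(s)$ equal $s+x\psi(s)$ on $[0,1]$, zero to the left and one to the right. For $t\in[-1,1]^K$ and $y\in[0,1]$, define

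$$H_t(y|u)=y+\frac{\delta}{8r}\sum_{j=1}^K\tau_{i(j)}(y)\,\rho_{t_j}(Ku-j+1).$$

Let $S_t$ have $F_0(y|u)=H_0(y|u)$ and $F_1(y+\delta|u)=H_t(y|u)$, with comonotone outcomes given $U$. I use $g=2$ for $\theta^J$ and $g=r$ for the DTE bounds.

**Lemma 1.** *(i) Each $S_t$ belongs to $\mathcal S$, and $H_t(\cdot|u)$ has density in $[\frac12,\frac32]$ on $[0,1]$.*

*(ii) Relative to $S_0$, the bound $\theta^L$ increases and the bounds $\theta^U,\theta^J$ decrease by*

$$\Gamma(t)=\frac{\delta}{16\pi^2rK}\sum_{j=1}^K\kappa_{i(j)}|t_j|.$$

*(iii) Each $S_t$ satisfies CPQD and MTR. Imposing either or both leaves these sharp bounds at $S_t$ unchanged.*

### 3.2 Finitely Many Groups

Let $G_k=\sup_{S\in\mathcal S}|\theta_k(S)-\theta(S)|$. The partition may depend on $S$.

**Theorem 1.** *Under NSM, BD and full support:*

*(i) For $\theta^J$, $G_2=1/9$, and $c/k\le G_k\le2/k$ for every $k$.*

*(ii) For $\theta^L$ and $\theta^U$, $c/\sqrt k\le G_k\le2\sqrt{2M/k}$ for every $k$.*

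Thus Kim's two-group bounds, although stated as sharp, can be improved. No fixed number of groups is enough.

### 3.3 Independent Designs

Define

$$R_n^{\rm ind}=\inf\ \sup_{S\in\mathcal S}E\,|\hat\theta-\theta(S)|,$$

where the infimum is over independent designs and estimators.

**Theorem 2.** *Under NSM and BD, with a known propensity score ranging over $[0,1]$, for all large $n$,*

$$\frac{c\,n^{-1/a}}{\log n}\le R_n^{\rm ind}\le C\Big(\frac{\log n}{n}\Big)^{1/a}.$$

*The upper bound is attained with any i.i.d. instrument whose density is known and bounded below by some $q_0>0$; then $C$ also depends on $q_0$. The lower bound persists when CPQD, MTR or both are imposed and $\theta$ is the corresponding sharp bound.*

The exponent $1/7$ has a simple explanation. A tent of height and width $h$ has area of order $h^2$. NSM permits about $h^{-2}$ such tents, each with a slot of length $h^2$. By (1), the observed density changes by about $h^2$ on a set of width $h$. One observation therefore carries information of order $h^5$ about its slot, and a typical slot receives $nh^2$ observations. The size of its lead or lag is undetectable when $nh^7$ is small. Moment matching shows that pooling slots cannot recover the average size either.

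The upper bound rests on a local estimator. For dyadic $w\in[1/n,1/4]$, let $B_w=[u,u+2w]$ if $u\le\frac12$, and $B_w=[u-2w,u]$ otherwise. Let $q_u$ be the equal mixture of the uniform densities on these windows. Write $\varphi(u)$ for the integrand in (3).

**Lemma 2.** *For large $n$, there are estimators with the following properties, uniformly over $\mathcal S$.*

*(A) From $n$ observations with i.i.d. instruments of known density $q\ge q_0$,*

$$\int_0^1E|\hat\varphi(u)-\varphi(u)|\,du\le C(\log n/n)^{1/a},$$

*where $C$ also depends on $q_0$.*

*(B) If $\hat\varphi_N(u)$ uses $N\le n$ observations with i.i.d. instruments of density $q_u$, then*

$$\Big(\int_0^1E|\hat\varphi_N(u)-\varphi(u)|^2\,du\Big)^{1/2}\le CN^{-1/b}\log n.$$

### 3.4 Randomized and Sequential Designs

Define $R_n^{\rm all}$ like $R_n^{\rm ind}$, with the infimum taken over all designs.

**Theorem 3.** *Under the assumptions of Theorem 2, for all large $n$,*

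$$c\,n^{-1/b}\le R_n^{\rm all}\le C\,n^{-1/b}\log n.$$

*The upper bound is attained by a design that draws every instrument value before any outcome is observed. The lower bound persists when CPQD, MTR or both are imposed.*

The design estimates $\varphi(u)$ roughly at many random points and precisely at a few. The precise estimates correct the average bias of the rough ones. A fixed design cannot do this, because the worst structure places its leads and lags where that design samples little.

## 4 Discussion

### 4.1 Confidence Bounds

Kim suggests inference by the intersection-bound methods of Chernozhukov, Lee and Rosen (2013). The two-group bounds are indeed comparatively easy to estimate. The subdistribution functions in (1) are 1-Lipschitz in $z$. With a uniform instrument, binning estimates them uniformly, and hence estimates $\theta_2$, at rate $(\log n/n)^{1/3}$.

No valid procedure approaches the sharp DTE bound at that speed.

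**Corollary 1.** *Suppose $P(\hat\theta\le F_\Delta(\delta))\ge0.95$ for every $S\in\mathcal S$. For large $n$ and any design, there is an $S\in\mathcal S$ at which $\theta^L-\hat\theta\ge cn^{-1/5}$ with probability at least $0.4$. For an independent design, the same holds with $cn^{-1/7}/\log n$.*

### 4.2 The Role of the Assumptions

**Theorem 4.** *For every $n$, the minimax absolute error over all designs and estimators is at least:*

*(i) $1/(8\pi)$ for each of $\theta^J,\theta^L,\theta^U$, if NSM is dropped;*

*(ii) $1/8$ for $\theta^L$ and $\theta^U$, if NSM is kept and the bound on the density is dropped;*

*(iii) $(1-\overline p)/4$ for the sharp lower bound on $F_\Delta(\delta)$ under NSM and BD, if the score ranges over $[\underline p,\overline p]$ with $\underline p<\overline p<1$.*

Part (iii) concerns Kim's main setting, the whole population without full support. There NSM extrapolates from an arbitrarily thin layer of compliers just below $\overline p$, and a sample can miss that layer.

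Theorems 2 and 3 still hold for the subpopulation $\underline p<U\le\overline p$, with constants depending on the interval. After rescaling $U$, the other units add to (1) a term that does not depend on $z$. The kernel in the proof of Lemma 2 integrates to zero and removes this term, and the variance bound changes by a constant. For the lower bounds, give those units the conditional laws of $S_t$ at $u=0$ and $u=1$, which do not depend on $t$.

## 5 Numerical Example

Given $U=u$, let $Y_0$ and $Y_1-\delta$ be mixtures of $Unif(0,\frac12)$ and $Unif(\frac12,1)$, with weights $f_0(u)$ and $f_1(u)$ on the first component. On the successive thirds of $(0,1)$, set

$$(f_0,f_1)=(\tfrac13,0),\quad(\tfrac13,\tfrac23),\quad(1,\tfrac23).$$

NSM and BD hold. The integral $\int_0^z(f_0-f_1)$ stays in $[0,\frac19]$ and ends at $\frac19$. Hence $f_0$ is at least $f_1$ on average on both sides of every cut, and no single cut detects the reversal in the middle third. The exact bounds are as follows.

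| Groups | Joint distribution at $(y_0,y_1)$ | $F_\Delta(\delta)$ |
|---|---|---|
| One | $[0,\ 4/9]$ | $[0,\ 8/9]$ |
| Two (Kim) | $[2/9,\ 4/9]$ | $[0,\ 8/9]$ |
| Three (sharp) | $[2/9,\ 3/9]$ | $[1/9,\ 7/9]$ |

This example attains the constant in Theorem 1(i).

## 6 Conclusion

Under NSM, BD and a known score with full range, I determined the worst-case order of the loss from finitely many groups and the minimax exponents for the sharp bounds. The exponents depend on how the instrument is assigned.

Three questions remain open. I have not determined the logarithmic factors. The estimators use a known propensity score, although the lower bounds also apply when it is unknown. For the DTE bounds that incorporate CPQD or MTR, I have proved only the statistical lower bounds.

## Appendix

I use Le Cam's two-point inequality in the following form. If two structures have targets at distance $\Gamma$ and sample laws at total variation distance $TV$, every estimator has absolute risk at least $\Gamma(1-TV)/2$ at one of them.

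### Proof of Lemma 1

**Part 1. NSM and BD.** Since $|\psi'|\le1$, each $\rho_x$ is nondecreasing. Hence $H_t$ is nondecreasing in $u$.

The function $H_t(y|u)-y$ is piecewise linear and vanishes outside the interior of $W$. At the $i$th grid point it equals $\delta\kappa_is_i/(8r)$, where

$$s_i=\sum_{j:\,i(j)=i}\rho_{t_j}(Ku-j+1)\in[0,r].$$

By the cyclic order, any two $s_i$ differ by at most one. Neighboring $\kappa_i$ differ by $1/g$, with $\kappa_0=\kappa_g=0$, and $\kappa_i\le\frac12$. The slope of the perturbation is therefore at most

$$\frac{\delta}{8r}\cdot\frac{2g}{\delta}\Big(\frac rg+\frac12\Big)\le\frac38$$

in absolute value. This proves (i).

**Part 2. The sharp bounds.** For $u$ in slot $j$,

$$H_t(y|u)-H_0(y|u)=\frac{\delta}{8r}\,t_j\,\psi(Ku-j+1)\,\tau_{i(j)}(y).\tag{5}$$

The positive and negative parts of $\psi$ each integrate to $1/(2\pi^2)$ on $[0,1]$. Taking suprema over $y$ and integrating over $u$ gives (ii) for the DTE. When $g=2$, the only tent peaks at $y_0$, which gives (ii) for $\theta^J$.

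**Part 3. CPQD and MTR.** Fix $u$. Choose finitely many nonoverlapping *blocks* in $[0,1]$: the interval $W$, and possibly other intervals of length at most $\delta/2$. Let $V$ be uniform on $(0,1)$. Obtain $V'$ by shifting $V$ cyclically within its block, with $V'=V$ outside the blocks. Set

$$Y_0=H_0^{-1}(V|u),\qquad Y_1=\delta+H_t^{-1}(V'|u).$$

Both distribution functions are the identity off $W$. Thus $Y_0$ and $Y_1-\delta$ coincide or lie in the same block, and MTR holds.

CPQD holds if each block $[\alpha,\beta]$ is shifted, in either direction, by at most $\alpha(1-\beta)$. To see this, note that $P(V\le x,V'\le x')=\min(x,x')$ unless $x$ and $x'$ lie in one block. In that case the probability is at least

$$\min(x,x')-\alpha(1-\beta)\ge\min(x,x')\max(x,x')=xx'.$$

For $W$, shifts up to $1/16$ are allowed. Zero shifts give $S_t$ and attain $\theta^J$.

Let $s^\pm=\sup_y(H_t-H_0)^\pm(y|u)$. By (5), $s^\pm<\delta/32$. Shift $W$ downward by $s^-$. Unless the shift wraps around, $H_t(Y_0|u)\ge V'$. Hence $P(\Delta\le\delta|u)\ge1-s^-$, which attains $\varphi^U$.

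For $\varphi^L$, cover $[\epsilon,1-\epsilon]\setminus W$ by blocks inside that set. Shift these upward by a small $\eta\le\epsilon^2$, and shift $W$ upward by $s^++\eta$. Within a block, $H_t(Y_0|u)<V'$ unless the shift wraps around. Therefore

$$P(\Delta\le\delta|u)\le s^++2\epsilon+\eta\cdot(\text{number of blocks}).$$

Integrate over $u$, then let $\eta\to0$ and $\epsilon\to0$. ∎

### Proof of Theorem 1

**Part 1. Upper bounds for general $k$.** Use $k$ equal intervals, extending $F_d(\cdot|u)$ to $u=0,1$ by limits. The function $F_d(y|j/k)-F_d(y|(j-1)/k)$ is nonnegative and $M$-Lipschitz in $y$. If its maximum is $\omega_{dj}$, its integral is at least $\omega_{dj}^2/M$. These integrals sum to at most $2$, so

$$k^{-1}\sum_j\omega_{dj}\le\sqrt{2M/k}.$$

On interval $j$, each $F_d(\cdot|u)$ is within $\omega_{dj}$ of its average. Inequality (2) gives the upper bound in (ii). For $\theta^J$, only the increments at $y_d$ matter. They sum to at most one for each $d$, which gives $2/k$.

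**Part 2. Lower bounds.** Take $t=(1,\dots,1)$, so that $\Gamma(t)\ge\delta/(64\pi^2r)$. Integrate (5) over an interval $B$. Whole slots contribute zero, and at most two slots are cut. Hence

$$\sup_y\Big|\int_B(H_t-H_0)\,du\Big|\le\frac{\delta}{16\pi^2rK}.$$

At $S_0$, every partition gives $\theta(S_0)$. By (2), $\theta_k(S_t)$ is thus within $k\delta/(16\pi^2rK)$ of $\theta(S_0)$. If $K\ge8k$, it follows that

$$|\theta_k(S_t)-\theta(S_t)|\ge\frac{\delta}{128\pi^2r}.$$

The smallest such even $r$ has order $k$ when $g=2$, and order $\sqrt k$ when $g=r$.

**Part 3. The constant $1/9$.** Section 5 gives $G_2\ge1/9$. For the converse, put $f_d(u)=F_d(y_d|u)$ and $f=f_0-f_1$. An interval $B$ contributes to the gap the amount

$$\min\Big\{\int_Bf^+,\int_Bf^-\Big\}=\frac12\Big(\int_B|f|-\Big|\int_Bf\Big|\Big).\tag{6}$$

The gap is Lipschitz in $(f_0,f_1)$ in $L^1$, uniformly over partitions. I may therefore assume that both are nondecreasing step functions.

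Divide $(0,1)$ into maximal *runs* on which $f\ge0$ or $f<0$. Let $s_i^2$ be the integral of $|f|$ over run $i$, with $s_i\ge0$. The larger function on one run is the smaller on the next. The regions between the two graphs thus lie in rectangles with nonoverlapping horizontal ranges and nonoverlapping vertical ranges. Cauchy–Schwarz gives $\sum_is_i\le1$.

With one run the gap is zero. Otherwise let $s\ge s'$ be the two largest $s_i$.

If $s'>1/3$, cut at a run boundary that separates those two runs. By the left side of (6), the gap is at most the total area of the other runs. This is at most $(1-s-s')^2<1/9$.

If $s'\le1/3$, consider $|\int_0^zf|+|\int_z^1f|$ at the two endpoints of the largest run. The two values sum to at least $2s^2$, so one is at least $s^2$. Cut there. By the right side of (6), the gap is at most

$$\frac12\Big(\sum_is_i^2-s^2\Big)\le\frac{s'(1-s)}2\le\frac{s'(1-s')}2\le\frac19.\qquad∎$$

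### Proof of Lemma 2

In case (A), put $N=n$, $\gamma=5$ and $\zeta=\log n/n$. In case (B), put $q=q_u$, $\gamma=4$ and $\zeta=(\log n)^2/N$. Final estimates are truncated to $[0,1]$, so the claim is trivial if $\zeta>1$. Assume $\zeta\le1$, and fix $u$ and $d$.

**Part 1. One outcome interval and one window.** Let $\chi_w$ equal $w^{-2}$ on the right half of $B_w$, $-w^{-2}$ on the left half, and zero elsewhere. For an interval $A\subset[0,2]$, set

$$\tilde\mu_w(A)=\frac{2d-1}{N}\sum_{i=1}^N\mathbf 1[Y_i\in A,D_i=d]\,\frac{\chi_w(Z_i)}{q(Z_i)}.$$

By (1) and Fubini's theorem, its mean is the average of $\mu_d(A|\cdot)$ under the triangular density on $B_w$. Let $\hat\mu_w(A)$ be its truncation to $[0,M|A|]$.

Let $q_w=\inf_{B_w}q$. This is at least $q_0$ in (A) and at least $1/(2w\log_2n)$ in (B). Each summand is bounded by $1/(w^2q_w)$ and has second moment at most $2M|A|/(w^3q_w)$. Put $x=\log n/(Nw^3q_w)$. Bernstein's inequality gives

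$$|\tilde\mu_w(A)-E\tilde\mu_w(A)|\le C\big(\sqrt{|A|x}+wx\big)$$

with probability at least $1-2n^{-5}$.

If $x\le|A|$, the first term dominates. If $x>|A|$, truncation bounds the error by $M\sqrt{|A|x}$. Thus, for a fixed $C_1\ge2$,

$$|\hat\mu_w(A)-E\tilde\mu_w(A)|\le\sigma_w:=C_1\sqrt{|A|\,\zeta\,w^{2-\gamma}}.\tag{7}$$

I use the intervals $[0,y_d]$ and the dyadic subintervals of $[0,2]$ of length $2^{1-\ell}$, for $1\le\ell\le\log_2n$. With probability at least $1-n^{-2}$, (7) holds for all these intervals, all windows and both $d$. The complement contributes negligibly to both claims, so I work on this event.

**Part 2. Choice of window.** The sets

$$\mathcal C_w=[0,M|A|]\cap\bigcap_{w'\le w}\big[\hat\mu_{w'}(A)-2\sigma_{w'},\ \hat\mu_{w'}(A)+2\sigma_{w'}\big]$$

decrease with $w$, and the first is nonempty. Let $\hat\mu(A)$ be the midpoint of the last nonempty one.

Suppose $|\mu_d(A|u')-\mu_d(A|u)|\le\lambda|u'-u|$ for all $u'$, where $\lambda\ge1$. Put $w_*=(|A|\zeta/\lambda^2)^{1/\gamma}\le2$. I claim that

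$$|\hat\mu(A)-\mu_d(A|u)|\le C\min\{|A|,\ \lambda w_*\}.\tag{8}$$

The first bound follows from truncation. For $w\le w_*$, the bias is at most $2\lambda w\le\sigma_w$, so $\mathcal C_w$ contains the true value. If $w_0$ is the largest such window, then $w_0\ge w_*/8$, and the error is at most $4\sigma_{w_0}\le C\lambda w_*$.

If there is no such window, then $w_*<2/n$. Since $\zeta\ge1/n$, this gives $\lambda w_*=(|A|\zeta w_*^{2-\gamma})^{1/2}\ge|A|$ for $n\ge8$. This proves (8).

**Part 3. Use of NSM.** The function

$$T_\ell(u)=2^{-\ell}\sum_{i=1}^{2^\ell}F_d(i2^{1-\ell}|u)$$

is nondecreasing with values in $[0,1]$. Define

$$\Lambda_\ell(u)=1+\sup_{u'\ne u}\frac{|T_\ell(u')-T_\ell(u)|}{|u'-u|}.$$

The Hardy–Littlewood weak-type inequality for the measure $dT_\ell$ gives $|\{\Lambda_\ell>s\}|\le C/s$. Integrating this tail bound yields

$$\int_0^1\Lambda_\ell^{3/5}du\le C,\qquad\int_0^1\min(1,x\Lambda_\ell)\,du\le Cx\log n\quad\text{for }x\ge n^{-1/2}.\tag{9}$$

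Let $A$ have level $\ell$. By NSM, $\mu_d(A|u')-\mu_d(A|u)$ is the difference of two increments of the same sign, each of size at most $2^\ell|T_\ell(u')-T_\ell(u)|$. So (8) applies with $\lambda=2^\ell\Lambda_\ell(u)$. Every error at level $\ell$ is therefore at most

$$e_\ell(u)=C\min\big\{2^{-\ell},\ \Lambda_\ell(u)^{1-2/\gamma}\,2^{\ell(1-3/\gamma)}\,\zeta^{1/\gamma}\big\}.$$

By (9),

$$\begin{aligned}
\|e_\ell\|_1&\le C\min\{2^{-\ell},\ 2^{2\ell/5}\zeta^{1/5}\}&&\text{in (A)},\\
\|e_\ell\|_2&\le C\min\{2^{-\ell},\ 2^{\ell/4}(\zeta\log^2n)^{1/4}\}&&\text{in (B)}.
\end{aligned}\tag{10}$$

**Part 4. Summing over scales.** For $y\in[0,2)$, round $y$ down to the finest grid. The interval from zero to that point is a union of at most one dyadic interval per level. Add their estimates to obtain $\hat F_d(y|u)$, and set $\hat F_d=0$ below zero and $\hat F_d=1$ from two onward. The uniform error is at most $\sum_\ell e_\ell(u)+4M/n$.

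For the DTE, substitute these estimates into $\varphi$ and use (2). The bounds in (10) are geometric on either side of their crossing points. They sum to at most $C\zeta^{1/7}$ in (A) and $C(\zeta\log^2n)^{1/5}$ in (B).

For $\theta^J$, use only $A=[0,y_d]$, with $F_d(y_d|\cdot)$ in place of $T_\ell$. The same argument gives (10) with $\ell=0$. The errors are at most $C\zeta^{1/5}$ in (A) and $C(\zeta\log^2n)^{1/4}$ in (B).

In (B), $\zeta\log^2n=(\log n)^4/N$ and $b\ge4$, so both claims follow. ∎

### Proof of Theorem 2

**Part 1. Upper bound.** Take $\hat\theta=\int_0^1\hat\varphi(u)\,du$ and apply Lemma 2(A).

**Part 2. The likelihood.** Restrict to $t$ with $t_j=0$ for $j\le K/2$. In (1), the untreated component does not depend on $t$. For $z$ in slot $j$, equation (5) shows that the treated subdensity at $y+\delta$ exceeds its value under $S_0$ by

$$t_j\,\frac{\delta}{8rK}\,\tau_{i(j)}'(y)\int_0^{Kz-j+1}\psi(s)\,ds.$$

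When $j>K/2$, the subdensity under $S_0$ is at least $1/4$ on $[\delta,1+\delta]$. Also $\int\tau_i'=0$ and $\int(\tau_i')^2\le g/\delta$.

Given $Z=z$, the likelihood ratio of $S_t$ to $S_0$ is therefore $1+t_j\xi_z$, where $\xi_z$ does not depend on $t$ and is taken to be zero in the first $K/2$ slots. Under $S_0$,

$$E\xi_z=0,\qquad E\xi_z^2\le v:=\frac{g}{(rK)^2}.\tag{11}$$

For both choices of $g$,

$$v\le4r^{-b},\qquad v/K\le8r^{-a}.\tag{12}$$

**Part 3. Two priors.** I use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem on polynomial approximation of $|x|$ as quoted there. For every positive even integer $m_n$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree through order $m_n$ and which satisfy

$$\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c/m_n.$$

Let $m_n$ and $r$ be the smallest even integers with $m_n\ge2\log_2n$ and $r^a\ge256\,e\,n/m_n$.

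Fix an independent design, and let $n_j$ count the instrument values in slot $j$. Let $\mathcal J$ contain the slots $j>K/2$ with $\kappa_{i(j)}\ge1/4$ and $En_j\le8n/K$. At least $K/4$ slots meet the first two conditions, and at most $K/8$ fail the third. Hence $|\mathcal J|\ge K/8$.

Under the two priors, draw $t_j$ for $j\in\mathcal J$ independently from $\nu_0$ or from $\nu_1$, and set the other coordinates to zero. The prior means of $\Gamma(t)$ differ by some $\eta_n\ge c/(rm_n)$. Its standard deviation under either prior is at most $C/(r\sqrt K)=o(\eta_n)$. Thus $\Gamma(t)$ is within $\eta_n/4$ of its prior mean with probability tending to one.

**Part 4. The two mixtures are close.** Given the instruments, both mixture laws are products over slots. In slot $j\in\mathcal J$, expand the likelihood ratio as

$$\prod_i(1+t_j\xi_{Z_i})=\sum_{s\ge0}t_j^s\,\mathcal E_s,$$

where $\mathcal E_s$ is the elementary symmetric polynomial of degree $s$ in that slot's variables $\xi_{Z_i}$. Independence and (11) give $E\mathcal E_s^2\le\binom{n_j}{s}v^s$ under $S_0$, conditionally on the instruments.

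Terms with $s\le m_n$ cancel between the priors, and every other moment differs by at most two. The conditional total variation distance in this slot is therefore at most

$$\sum_{s>m_n}\Big[\binom{n_j}{s}v^s\Big]^{1/2}.$$

Because the instruments are independent, $E\binom{n_j}{s}\le(En_j)^s/s!\le(8en/(Ks))^s$. Sum over slots and use Jensen's inequality and (12). The two mixture laws satisfy

$$TV\le K\sum_{s>m_n}\Big(\frac{64\,e\,n}{r^as}\Big)^{s/2}\le K2^{-m_n}\longrightarrow0,$$

uniformly over independent designs.

An estimator with error below $\eta_n/4$ would reveal which prior was used, apart from the vanishing events in Part 3. So every estimator errs by at least $\eta_n/4$ with probability at least $\frac12-o(1)$ under one prior. Finally, $\eta_n\ge cn^{-1/a}/\log n$. Lemma 1(iii) extends the conclusion to CPQD and MTR. ∎

### Proof of Theorem 3

**Part 1. Lower bound.** Compare $S_0$ with $S_t$, where $t_j=\mathbf 1[j>K/2]$. Then $\Gamma(t)\ge\delta/(128\pi^2r)$.

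By (11), one observation has Kullback–Leibler divergence at most $v$, whatever its instrument value. The chain rule bounds the divergence of the sample by $nv$ under any design. Let $r$ be the smallest even integer with $r^b\ge8n$. Then $nv\le1/2$ by (12), and Pinsker's inequality gives $TV\le1/2$.

The risk is thus at least $\Gamma(t)/4\ge cn^{-1/b}$. Lemma 1(iii) again covers CPQD and MTR.

**Part 2. Upper bound.** Let $\bar s=\lfloor\log_2(n/32)\rfloor$. For each $s=0,\dots,\bar s$, draw $Q_s=\lceil2^{3(\bar s-s)/4}\rceil$ independent uniform centers $u$. At each center, use fresh samples from $q_u$ to compute

$$\hat\varphi_{2^s}(u)-\hat\varphi_{2^{s-1}}(u),$$

omitting the second term when $s=0$. Average over the centers for each $s$, and let $\hat\theta$ be the sum of these averages.

All instrument values can be drawn in advance. Their number is at most

$$\sum_sQ_s2^{s+1}\le4\cdot2^{\bar s}\sum_{i\ge0}2^{-i/4}\le32\cdot2^{\bar s}\le n.$$

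The expectations telescope to $\int_0^1E\hat\varphi_{2^{\bar s}}(u)\,du$. By Lemma 2(B), the bias is at most $Cn^{-1/b}\log n$.

The same lemma bounds the second moment of a difference at stage $s\ge1$ by $C2^{-2s/b}\log^2n$. This bound also holds at $s=0$, because the estimates lie in $[0,1]$. By independence,

$$\operatorname{Var}\hat\theta\le C\log^2n\sum_s\frac{2^{-2s/b}}{Q_s}\le C\,2^{-2\bar s/b}\log^2n\sum_{i\ge0}2^{(2/b-3/4)i}.$$

The last series converges because $2/b\le1/2$. Hence $E|\hat\theta-\theta|\le Cn^{-1/b}\log n$. ∎

### Proof of Corollary 1

Among observationally equivalent structures in $\mathcal S$, $F_\Delta(\delta)$ comes arbitrarily close to $\theta^L$. Hence $P(\hat\theta\le\theta^L)\ge0.95$ throughout $\mathcal S$.

In the proof of Theorem 3, the event $\{\hat\theta\le0\}$ thus has probability at least $0.95$ under $S_0$. It has probability at least $0.45$ under $S_t$, where $\theta^L\ge cn^{-1/5}$.

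In the proof of Theorem 2, let $\bar\Gamma$ be the mean of $\Gamma(t)$ under the $\nu_0$ prior. The event $\{\hat\theta\le\bar\Gamma+\eta_n/4\}$ has probability at least $0.95-o(1)$ under that prior, and hence under the other. Under the other prior, $\theta^L\ge\bar\Gamma+3\eta_n/4$ with probability tending to one. So some $S_t$ has $\theta^L-\hat\theta\ge\eta_n/2$ with probability at least $0.95-o(1)$. ∎

### Proof of Theorem 4

In each case I give two structures whose one-observation laws differ by at most $1/K$ in total variation at every available $z$. Under any design, the sample laws then differ by at most $n/K$. The claims follow from Le Cam's inequality as $K\to\infty$.

**(i)** Let $F_0(y|u)=y$ on $[0,1]$. Compare $F_1(y+\delta|u)=y$ with

$$F_1(y+\delta|u)=y+\tfrac12\min(y,1-y)\sin(2\pi Ku).$$

Both satisfy BD, and each target differs by $1/(4\pi)$. Complete periods cancel in (1).

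**(ii)** For $u$ in the $j$th of $K$ equal slots, let $Y_0$ be uniform on $I_j=[1-j/K,\,1-(j-1)/K]$. In the first structure, $Y_1-\delta$ has the same conditional law. In the second, it is uniform on the upper half of $I_j$ during the first half of the slot, and on the lower half during the second.

Both satisfy NSM, and complete slots contribute equally to (1). The pair $(\theta^L,\theta^U)$ equals $(0,1)$ in the first structure and $(\frac14,\frac34)$ in the second.

**(iii)** In the first structure, let $Y_0$ and $Y_1-\delta$ be uniform on $[0,1]$ given every $u$. The sharp lower bound is zero. In the second, make $Y_1-\delta$ uniform on $[0,\frac12]$ for $u>\overline p-1/K$, where $1/K<\overline p-\underline p$. Both belong to $\mathcal S$, and the data differ only through units with $\overline p-1/K<U\le\overline p$.

Consider any structure in $\mathcal S$ that is observationally equivalent to the second. By (1), $F_1(\frac12+\delta|u)=1$ almost everywhere just below $\overline p$. NSM extends this to all $u>\overline p$. Equation (1) also gives $P(Y_0\ge\frac12,U>\overline p)=(1-\overline p)/2$. Therefore $F_\Delta(\delta)\ge(1-\overline p)/2$, so the two sharp lower bounds differ by at least this amount. ∎
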